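# The Value of Predictions Shorter Than One Period in the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent learning-augmented algorithms for the Bahncard problem predict spending over a whole validity period $T$. We determine what can be guaranteed when predictions cover a shorter window $w<T$. Fix the discount factor $\beta\in(0,1)$, let $k=\lceil T/w\rceil$, and allow no additive constant in competitive ratios. For a confidence parameter $\lambda\in[0,1)$, the best consistency of a deterministic $(1+(1-\beta)/\lambda)$-robust algorithm is $2-\beta-\Theta((1-\lambda)\rho^k)$, with an explicit $\rho<1$ depending on $\beta$. The best consistency of a randomized algorithm against an oblivious adversary is $e/(e-1+\beta)-\kappa/k+O(k^{-2})$, with an explicit $\kappa>0$. For large $k$, we also determine, up to constant factors, the robustness that must be given up to obtain most of this gain. Short predictions therefore give deterministic algorithms an exponentially small gain, and randomized algorithms a gain linear in the window length.

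## 1. INTRODUCTION

In the Bahncard problem [4], a traveler pays for trips as they arise and may at any time buy a card that multiplies fares by $\beta$ for a period $T$. The problem extends ski rental to purchases that expire, and it also models the reservation of cloud resources [11]. Without predictions, the optimal competitive ratio is $2-\beta$ for deterministic algorithms [4] and $e/(e-1+\beta)$ for randomized ones [4, 6].

Several prediction models have been studied. Bamas et al. [1] take an entire purchase schedule as advice. Zhao et al. [12] predict only the total price of the next period, and their algorithm PFSUM has stated consistency $2/(1+\beta)$. Han et al. [5] question that analysis and add a confidence parameter $\lambda$, using thresholds like those for ski rental [10]. They state consistency $\frac{2-\beta+\lambda}{1+\beta\lambda}$, which exceeds $2-\beta$, and a robustness bound of at least $1+(1-\beta)/\lambda$. Both papers motivate their model by the difficulty of long-range forecasting, yet for a railway card it still requires a forecast of a full year.

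Less is known about shorter windows. Wang et al. [11] use them for cloud reservation, but the Bahncard version of their rule has consistency at least $(3-\beta)/(1+\beta)$ [12]. For windows $w<T$ and arbitrary prices, we know of no earlier guarantee below the prediction-free ratios. When rent accrues at a constant rate, Lu and Chen [9] show that lookahead gives a linear gain both with and without randomization. Closest to our lower bounds is the work of Epstein and Zebedat-Haider [3]. They solve ski rental with arbitrary daily rents over a season of fixed length, where a purchase removes all rent and never expires.

In this paper, we ask how far the window in the model of [5] can be shortened, and give matching upper and lower bounds for fixed $\beta$. To beat its prediction-free ratio by a small $\varepsilon$, a deterministic algorithm needs a window of order $T/\log(1/\varepsilon)$. A randomized algorithm needs only order $\varepsilon T$. For example, with $\beta=1/2$ and $w=T/52$, perfect predictions lower the deterministic ratio $3/2$ by less than $10^{-6}$. Even so, for every $\lambda\in(0,1)$ and every window, our deterministic consistency is strictly below the bound stated in [5], with no worse robustness.

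## 2. MAIN RESULT

**Problem Formulation.** An input is a finite sequence of demands $(t,p)$ with increasing times and positive prices. A card bought at time $t$ costs $C$ and multiplies prices in $[t,t+T)$ by $\beta\in(0,1)$. We may assume that cards are bought only at demands. We scale prices so that the break-even threshold $\gamma=C/(1-\beta)$ equals $1$.

Let $P$ be the total price. For a given solution, let $A$ be its number of cards plus the total price of its undiscounted demands. The solution costs $\beta P+(1-\beta)A$. Writing $A^*$ for the least possible $A$, its cost is at most $r\cdot\mathrm{OPT}$ if and only if

$$A\le rA^*+b_rP,\qquad b_r:=\frac{\beta(r-1)}{1-\beta}.\tag{1}$$

If all demands lie in $[0,T)$, then $A^*=\min\{P,1\}$.

**Prediction Model.** Fix $0<w<T$ and let $k=\lceil T/w\rceil$. Before serving a demand at time $t$, the algorithm receives a prediction $\hat F(t)$ of the total price in $[t,t+w)$. The model of [5, 12] has $w=T$.

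An algorithm is *$c$-consistent* if its expected cost is at most $c\cdot\mathrm{OPT}$ whenever all predictions are correct. It is *$R$-robust* if its expected cost is always at most $R\cdot\mathrm{OPT}$. Demands and predictions do not depend on the algorithm's random choices. Our lower bounds hold even if a prediction lists every demand in its window.

**Algorithm Design.** We give one deterministic and one randomized algorithm. In both, a smaller $\lambda$ means more trust in the predictions.

*The deterministic algorithm DET.* Suppose the traveler has paid $1+d$ so far. A purchase keeps the ratio within $2-\beta$ once the total is certain to reach $1+d/2$ when $d\le0$, or $1+d/\beta$ when $d\ge0$. DET applies this test with a small margin. Define

$$q=\frac{\ln(1/\beta)}{\ln(2/\beta)},\qquad \rho=2^{-q}=\beta^{1-q}.$$

For $\lambda\in[0,1)$, set

$$\mu=\frac{1-\lambda}{10},\quad \zeta=\frac{(1-\beta)\mu\rho^k}{2},\quad \zeta_0=\frac{\beta\zeta}{6},\quad \varepsilon=\frac{\beta\zeta_0}{2},\quad b=\beta(1-\varepsilon).$$

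Let $\psi(d)=\zeta+d/2$ for $d\le0$, and $\psi(d)=\zeta+d/b$ for $d\ge0$.

A new *cycle* starts at time $0$ and whenever a card expires. At a demand $(t,p)$ with no valid card, let $S$ be the price paid earlier in the cycle. Let $t_0$ be the time of the cycle's first demand with $S+p\ge1-2\mu$. DET buys a card exactly when one of the following holds:

- **(D1)** $t=t_0$ and $S+\hat F(t)\ge1-\mu+\zeta_0$.
- **(D2)** $t_0<t<t_0+T$ and $S+\hat F(t)\ge1+\psi(S-1)$.
- **(D3)** $t_0\le t<t_0+T$ and $S+p\ge1+\mu$.
- **(D4)** $t\ge t_0+T$ and $S+p\ge2$.

*The randomized algorithm RND.* We start from the standard primal-dual method, which buys fractions of a card and rounds them online [1, 2]. If a window holds price $s$, buying its fraction at the start of the window gains about $s^2/2$. Over $k$ windows of total price $1$, the gain is at least about $1/(2k)$. However, a fraction bought early also expires early, which can cancel the gain. Rules (R1) and (R2) below prevent this.

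Let $M=10^3$, $N=10^5$ and $\delta=10^{-7}$. Set

$$\nu=\frac1k,\quad \tau=\nu^3,\quad \theta=\frac{\delta\lambda}{12},\quad L=1+\frac\nu2-\frac{\lambda\nu}{4},\quad \alpha=\frac1{e^L-1}.$$

A demand at time $t$ that lies in no earlier block opens the *block* $[t,t+w)$, whose prediction is $\hat F(t)$. The algorithm buys fractional cards, called *lumps*, each valid for time $T$. It processes the price of a demand continuously, with the time $t$ held fixed, and maintains:

- $x$, the total size of the valid lumps;
- $x'$, the part of $x$ that stays valid throughout the rest of the current block;
- $v$, the total size of the lumps bought so far in $(t-\delta T,t]$;
- $s$, the block's prediction minus the price already processed in the block, or $0$ if this is negative;
- a balance $B$, initially $0$.

While $B<\tau$, the processed price is *marked*, and $B$ grows at rate $\alpha+x$ per unit of price. If $B=\tau$ and $x=1$, the rest of the demand passes unmarked. If $B=\tau$ and $x<1$, the algorithm buys a lump and subtracts its size from $B$. The first applicable rule gives the size:

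- **(R1)** If $x'\ge1/4$, $x\le3/4$ and $s\ge N\nu$, the size is $M\nu$. The lump is called *large*.
- **(R2)** If $v<\theta$, the size is $\min\{1-x,\tau\}$. The lump is called *cautious*.
- **(R3)** Otherwise the size is $\min\{1-x,\ 4\nu,\ \max\{\tau,\frac{(\alpha+x')s}{1-s}\}\}$, where the fraction is $\infty$ if $s\ge1$.

Every lump has size at least $\tau$ or raises $x$ to $1$, so processing terminates.

To round, draw $U$ uniformly from $(0,1]$ and buy a card whenever the cumulative size of all lumps reaches one of $U,U+1,U+2,\dots$. A demand is served after it has been processed.

Finally, let $\varphi(z)=1/(1-(1-\beta)z)$ and $\pi=\beta e^{-L}\varphi(e^{-L})$. With probability $\pi$, RND never buys a card, a familiar option in ski rental with residual rent [8]. Otherwise it follows the rounded solution.

**Theoretical Bound.** Let $R_\lambda=1+(1-\beta)/\lambda$, with $R_0=\infty$.

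**Theorem 1.** *Let $\beta\in(0,1)$, $0<w<T$ and $\lambda\in[0,1)$. Let $c^*$ be the infimum of the consistencies of deterministic $R_\lambda$-robust algorithms. Then*

$$\frac{\beta^2(1-\beta)^2}{240}\,(1-\lambda)\rho^k\ \le\ 2-\beta-c^*\ \le\ \frac{32}{1-\beta}\,(1-\lambda)\rho^k.$$

*DET achieves the gain on the left.*

**Theorem 2.** *Fix $\beta\in(0,1)$, and let*

$$c_\infty=\frac{e}{e-1+\beta},\qquad \kappa=\frac{e(1-\beta)}{2(e-1+\beta)^2}.$$

*There is a constant $K$ such that the following hold for all $k\ge K^2$.*

*(a) The optimal consistency of randomized algorithms is $c_\infty-\kappa/k+O(k^{-2})$.*

*(b) If $K/k\le\lambda\le1/K$, the optimal robustness of randomized $(c_\infty-(1-\lambda)\kappa/k)$-consistent algorithms is $c_\infty+\Theta(1/(\lambda k))$.*

*RND achieves both upper bounds. The constant $K$ and the implied constants depend only on $\beta$.*

The constants are not optimized. In particular, $K$ is very large, so Theorem 2 is an asymptotic statement. Neither theorem determines the optimum at $w=T$.

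Both upper bounds rest on the following form of weak duality. It replaces the enumeration of overlap patterns in [5, 12].

**Lemma 1.** *Mark part of the price of each demand, with total $Y$. If every interval $[t,t+T)$ contains marked price at most $\Lambda$, where $\Lambda\ge1$, then $Y\le\Lambda A^*$.*

*Proof.* Each card of an optimal solution covers marked price at most $\Lambda$. All other marked price is undiscounted. ∎

Both lower bounds use $k$ *stages*. Choose $t^*>0$ with $t^*+(k-1)w<T$. Stage $1$ consists of demands in $[0,t^*]$. For $2\le m\le k$, stage $m$ is one demand at time $t^*+(m-1)w$. No prediction window reaches a later stage. Hence the input may end after any complete stage with all predictions correct.

**Deterministic Lower Bound.** Let $h=1-\lambda$. Consider an $R_\lambda$-robust algorithm with consistency $c=2-\beta-(1-\beta)\varepsilon$, where for this proof $\varepsilon\in(0,1]$ is arbitrary. We have

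$$b_c=\beta(1-\varepsilon),\qquad c+b_c=2-\varepsilon,\tag{2}$$

and, for $\lambda>0$,

$$b_{R_\lambda}=\beta/\lambda,\qquad R_\lambda+b_{R_\lambda}=1+1/\lambda.\tag{3}$$

On a correctly predicted input in $[0,T)$ with total price $1+d$, inequality (1) requires $A\le G(d)$, where

$$G(d)=\begin{cases}(2-\varepsilon)(1+d),& d\le0,\\ 2-\varepsilon+b_cd,& d\ge0.\end{cases}$$

Suppose for contradiction that $\varepsilon>8h\rho^{k-2}/(1-\beta)^2$. Let $i=\lfloor q(k-2)\rfloor$ and $j=k-2-i$. Then $2^{-i}\le2\rho^{k-2}$ and $\beta^j\le\rho^{k-2}$. Let the total price after stage $m$ be $1+d_m$, where

$$d_1=-\min\{1,2h\},\qquad d_m=\begin{cases}d_{m-1}/2,&2\le m\le i+1,\\ \varepsilon/2,&m=i+2,\\ d_{m-1}/\beta,&i+2<m\le k.\end{cases}$$

The assumption on $\varepsilon$ gives

$$|d_{i+1}|<\frac\varepsilon2,\qquad d_k=\frac{\varepsilon}{2\beta^j}>\frac{4h}{(1-\beta)^2}.\tag{4}$$

*No card is bought in stage 1.* If $h\ge1/2$, the stage is empty. Otherwise split its price $1-2h<\lambda$ into $n$ equal demands. If the algorithm buys at one of them, end the input there. Then $A\ge1+P-1/n$, while robustness requires $A\le P+P/\lambda$. Since $P\le1-2h<\lambda$, this fails for large $n$.

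*No card is bought in a later stage.* If the first purchase is in stage $m\ge2$, end the input there. Then $A=2+d_{m-1}$, which exceeds $G(d_m)$ in each case:

- For $m\le i+1$, we have $G(d_m)=A-\varepsilon(1+d_m)<A$.
- For $m=i+2$, we have $G(d_m)<2-\varepsilon/2<A$ by (4).
- For $m>i+2$, we have $G(d_m)\le A-\varepsilon$.

*Having no card after stage $k$ also fails.* If $h\ge(1-\beta)/2$, then (4) gives $d_k>1/(1-\beta)$. Hence $A=1+d_k>2+\beta d_k>G(d_k)$, which violates consistency.

If $h<(1-\beta)/2$, then $\lambda-\beta>(1-\beta)/2$. Continue with demands of price $1/n$ before time $T$. At total price $1+d$, robustness requires

$$A\le1+1/\lambda+\beta d/\lambda.$$

Since $\beta<\lambda$, the algorithm must eventually buy. End the input when it does. Then $A=2+d-1/n$, so $(\lambda-\beta)d\le h+\lambda/n$. But $d\ge d_k$, so (4) gives $(\lambda-\beta)d>2h$. This is a contradiction for large $n$.

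Therefore $\varepsilon\le8h\rho^{k-2}/(1-\beta)^2$. Since $\rho>1/2$, the right inequality of Theorem 1 follows. ∎

**Deterministic Upper Bound.** Let $\varepsilon$ now be the parameter of DET, and put $c=2-\beta-(1-\beta)\varepsilon$. The gain $(1-\beta)\varepsilon$ equals the left side of Theorem 1. By (2), $b_c=b\ge\beta/2$. We show that DET is $c$-consistent and $R_\lambda$-robust.

*Step 1: with correct predictions, (D3) holds only when (D1) or (D2) does.* Define $d_1=-\mu+\zeta_0$ and $d_{m+1}=\psi(d_m)$. The function $\psi$ is increasing and $\psi(d)>d$, so this sequence increases.

Let $i=\lceil qk\rceil$ and $j=k-i$. Then $\zeta\le\mu2^{-i}$ and $\rho^k\le\beta^j$. Induction gives $d_m\le2\zeta-\mu2^{1-m}\le0$ for $m\le i$. Also $j\varepsilon\le j(1-\beta)\beta^j/2\le1/2$, so $(1-\varepsilon)^j\ge1/2$. Hence

$$d_k\le\zeta\sum_{l=0}^{j-1}b^{-l}\le\frac{\zeta b^{-j}}{1-\beta}\le\frac{\mu}{2(1-\varepsilon)^j}\le\mu.$$

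The intervals $I_m=[t_0+(m-1)w,\,t_0+mw)$, for $1\le m\le k$, cover $[t_0,t_0+T)$. Suppose no card has yet been bought in the cycle, and (D1) and (D2) fail at the first demand of $I_m$, which is before $t_0+T$. We claim that the cycle's total price through the end of $I_m$ is below $1+d_m$.

For $m=1$, this is the failure of (D1). For $m>1$, induction gives $S<1+d_{m-1}$ at that demand, and the claim follows from the failure of (D2). Thus $S+p<1+d_k\le1+\mu$ throughout $[t_0,t_0+T)$ until (D1) or (D2) holds.

*Step 2: consistency.* In a cycle starting at time $a$, we will mark price so that:

1. every interval $[t,t+T)$ contains at most $1$ of this cycle's marked price;
2. at most $1-\mu$ is marked in $[a,a+w)$;
3. if the card is bought at time $t$, the marks after $t$ total at most $\mu$ and lie before $t+w$.

These conditions let us apply Lemma 1 with $\Lambda=1$. To see this, suppose an interval of length $T$ contains marks from two cycles, and let $t$ be the purchase time of the earlier one. The interval reaches $t+T$, so it starts after $t$. By condition 3 it starts before $t+w$, and so it ends before $t+T+w$. It therefore contains at most $\mu+(1-\mu)=1$.

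By (1), it now suffices to prove $A\le cY+bP$ in each cycle, with $A$, $Y$ and $P$ restricted to that cycle.

*Purchase by (D1).* Mark the first $1-\mu$ units of price. Conditions 1–3 hold because at least $1-2\mu$ units arrive by $t_0$, and at least $1-\mu+\zeta_0$ arrive before $t_0+w$. Since $b\zeta_0\ge\varepsilon$,

$$cY+bP\ge(2-\varepsilon)(1-\mu)+b\zeta_0\ge2-2\mu>A.$$

*Purchase by (D2).* Let $d=S-1\ge-2\mu$, so that $A=2+d$. Mark the first $Z=\min\{1,1+d/2\}$ units. Condition 3 holds because $Z-S\le\mu$ and $Z\le1+\psi(d)$.

Since (D1) failed, the price in $[a,a+w)$ is below $1-\mu+\zeta_0$. Removing at most $\zeta_0$ of the marks therefore ensures condition 2. For either sign of $d$,

$$cY+bP\ge cZ-2\zeta_0+b(1+\psi(d))\ge2+d-\varepsilon-2\zeta_0+b\zeta\ge A,$$

where the last step uses $b\zeta\ge3\zeta_0\ge2\zeta_0+\varepsilon$.

*Purchase by (D4), or no purchase.* If $t_0$ does not exist, mark everything, so that $A=Y$. Otherwise mark the first $1-2\mu$ units. Also mark the first $1-\mu$ units arriving from time $t_0+T$ on, or all of them if there are fewer. The two sets of marks are at least $T$ apart. Since (D3) never held, less than $1+\mu$ arrives before $t_0+T$.

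If a card is bought, then $Y=2-3\mu\ge1.7$, no mark is later than the purchase, and $A<3$. If none is bought, then $A<2$, and so $A\le Y+3\mu$ with $Y\ge0.8$. In all these cases conditions 1–3 hold, and

$$A\le1.9\,Y\le(2-\varepsilon)Y\le cY+bP.$$

*Step 3: robustness.* Let $\lambda>0$ and let the predictions be arbitrary. The last case of Step 2 did not use their correctness, so we keep its marks.

In a cycle with a purchase by (D1), (D2) or (D3), mark the first $Y=\min\{1,S+p\}$ units. Then $Y\ge1-2\mu\ge\lambda$. If $S\le1$, then $A\le1+Y\le(1+1/\lambda)Y$. If $S>1$, then $Y=1$ and $A<2+\mu\le1+1/\lambda$.

No mark is later than its cycle's purchase, so marks from different cycles are at least $T$ apart. Lemma 1 gives $A\le(1+1/\lambda)A^*$ for the whole input. Since $A^*\le P$, equations (1) and (3) show that DET is $R_\lambda$-robust. This completes the proof of Theorem 1. ∎

**Randomized Lower Bound.** We adapt the classical geometric stopping distribution for ski rental (cf. [7]). We will use the expansion

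$$\varphi(e^{-1-z})=c_\infty-2\kappa z+O(z^2).\tag{5}$$

Fix $\sigma\in[0,1/2]$. Stage $1$ has $n$ demands of price $\sigma/n$, and is empty if $\sigma=0$. Each of the next $k-2$ stages has price $(1-\sigma)/(k-2)$, and stage $k$ has price $1$. Supply the predictions that are correct for this entire sequence. After the $i$th demand, end the input with probability equal to its price $p_i$.

Let $Q_i$ be the probability that demand $i$ occurs, and let $Q$ be this probability for the last demand. Since $Q_ip_i=Q_i-Q_{i+1}$, we have $\mathbb E[P]=1$. The prices before the last demand sum to $1$, so $\mathbb E[A^*]=1-Q$. Consequently

$$\mathbb E[\mathrm{OPT}]=1-(1-\beta)Q\ge\tfrac12,$$

where we used $Q\le1/e$.

A deterministic algorithm that first buys at demand $j$ has $\mathbb E[A]\ge\sum_{i<j}Q_ip_i+Q_j=1$. One that never buys has $\mathbb E[A]=1$. Hence every randomized algorithm has expected cost at least $1$.

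Predictions can be wrong only if the input ends inside stage $1$. This has probability at most $\sigma$, and in that event $\mathrm{OPT}\le\sigma$. A $c$-consistent, $R$-robust algorithm therefore satisfies

$$1\le c\,\mathbb E[\mathrm{OPT}]+(R-c)^+\sigma^2,$$

where the last term is absent if $\sigma=0$. As $n\to\infty$, $\ln Q$ tends to $-1-(1-\sigma)^2/(2k)+O(k^{-2})$. Dividing by $\mathbb E[\mathrm{OPT}]$ and using (5) gives

$$c+2(R-c)^+\sigma^2\ge c_\infty-\frac{(1-\sigma)^2\kappa}{k}-O(k^{-2}).$$

Taking $\sigma=0$ proves the lower bound in (a). For (b), take $\sigma=\lambda$ and $c=c_\infty-(1-\lambda)\kappa/k$. For large $K$,

$$2(R-c)^+\lambda^2\ge\frac{\lambda(1-\lambda)\kappa}{k}-O(k^{-2})\ge\frac{\lambda\kappa}{2k}.$$

Hence $R\ge c+\kappa/(4\lambda k)\ge c_\infty+\kappa/(8\lambda k)$. ∎

**Randomized Upper Bound.** Assume $K\nu\le\lambda\le1/K$ with $K$ large. Then $\nu$ is as small as needed, $1/2\le\alpha\le1$, and $2M\nu\le\theta\le1/4$. In particular, while price is being marked, $B$ grows at a rate between $1/2$ and $2$.

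Let $A_f$ be the total size of all lumps plus $\int(1-x)\,dp$, taken over all processed price. The expected number of rounded cards equals the total size of the lumps. A demand is discounted with probability equal to the value of $x$ after it is processed. So the rounded solution has $\mathbb E[A]\le A_f$. If $Y$ is the marked price, every step of the algorithm preserves

$$A_f=(1+\alpha)Y-B.\tag{6}$$

**Lemma 2.** *With correct predictions, $B\ge0$ at the end of every block.*

*Proof.* In a block without lumps, $B$ does not decrease. Otherwise let $\xi$ be the size of the block's last lump. If $\xi\le\tau$, then $B\ge0$ from that purchase on.

If $\xi>\tau$, then (R1) or (R3) applied, and either rule gives $\xi\le(\alpha+x'+\xi)s$. Exactly $s$ units of price remain in the block, and $B$ grows at rate at least $\alpha+x'+\xi$ until it reaches $\tau$. So it returns to $\tau$ within the block. ∎

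**Lemma 3.** *The marked price $Y_W$ in any interval $W=[t_1,t_1+T)$ is at most $1+(2M+1)\nu$. With correct predictions, $Y_W\le1$.*

*Proof.* Let $\xi_1,\dots,\xi_n$ be the sizes of the lumps bought in $W$, and let $u_i=\xi_1+\dots+\xi_i$. Let $o_i$ be the total size of the lumps bought before $W$ that are still valid when lump $i$ is bought. Just before that purchase, $x=o_i+u_{i-1}$. Also $o_i+u_i\le1$.

Let lump $0$ be the last lump bought before $W$, with size $\xi_0$ and time $t_0$. If there is none, put $\xi_0=\tau$. Let $y_0$ be the price marked in $W$ before lump $1$. For $i\ge1$, let $y_i$ be the price marked in $W$ after lump $i$ and before the next lump. The growth rate of $B$ gives

$$y_0\le2\xi_0,\qquad y_i\le z_i:=\frac{\xi_i}{\alpha+u_i},\qquad \frac{\xi_i}2\le z_i\le2\xi_i.$$

Define

$$\ell_i=\ln\frac{\alpha+u_i}{\alpha+u_{i-1}}=-\ln(1-z_i)\ge z_i+\frac{z_i^2}2,\qquad \Delta=\sum_{i=1}^n(\ell_i-y_i)\ge0.$$

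The sum of the $\ell_i$ telescopes, so

$$Y_W=y_0+\ln(1+u_n/\alpha)-\Delta\le y_0+L-\Delta.\tag{7}$$

Since $\xi_0\le M\nu$, this proves the first claim.

For the second claim we use two lower bounds on $\Delta$:

$$\Delta\ge\frac18\sum_{i=1}^n\xi_i^2,\tag{8}$$

$$\Delta\ge\frac14u_{j-1}o_j\qquad(1\le j\le n).\tag{9}$$

Inequality (8) follows from $\ell_i-y_i\ge z_i^2/2$. For (9), let $1\le i<j$. Between lumps $i$ and $i+1$ we have $1\ge x\ge u_i+o_j$. Hence $y_i\le\xi_i/(\alpha+u_i+o_j)$, which gives $z_i-y_i\ge\xi_io_j/4$. Summing over $i<j$ proves (9).

Now let the predictions be correct, and suppose that $Y_W>1$. By (7), and because $\ln(7/3)<0.9$,

$$\Delta<y_0+\nu/2,\qquad u_n>2/3.\tag{10}$$

If $y_0>2\tau$, then $B<0$ at the start of $W$. In that event lump $0$ exists and is not cautious. By Lemma 2 its block has not ended, so $t_1<t_0+w$. The three cases below are therefore exhaustive.

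Call a block *internal* if it ends no later than $W$ does. At most one block meeting $W$ is not internal. In an internal block, $x'\ge u_{i-1}$ just before lump $i$ is bought.

*Case 1: $y_0>2\tau$ and lump $0$ is large.* By (10), $\Delta<3M\nu$. Let lump $j\ge0$ be the last lump in the block of lump $0$. Lumps $1,\dots,j$ lie in $W$, since $w<T$.

If $\xi_0+u_j<1/4$, then $x<1$ for the rest of the block. All the price that follows lump $0$ in the block is then marked. This price is at least $N\nu$, so $N\nu\le2(\xi_0+u_j)$.

Whether or not $\xi_0+u_j<1/4$, we thus have $\xi_0+u_j\ge50M\nu$. Hence $j\ge1$ and $u_{j-1}\ge48M\nu$. The condition on $x'$ in (R1) gives $o_j\ge1/4$. By (9), $\Delta\ge3M\nu$, a contradiction.

*Case 2: $y_0>2\tau$ and lump $0$ was bought by (R3).* By (10), $\Delta<9\nu$. Let $J$ be the set of lumps $j$ with $1/4\le u_{j-1}\le2/3$. Since $u_n>2/3$, their total size is at least $5/12-M\nu$. For $j\in J$, inequality (9) gives $o_j<144\nu<\theta$. In particular, $x\le3/4$ just before lump $j$.

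When lump $0$ was bought, $v\ge\theta$. The lumps counted in $v$ stay valid through time $t_0+(1-\delta)T$, so every lump of $J$ is bought after that time. Thus $J$ lies in an interval of length less than $\delta T+w$. Such an interval meets at most $\delta k+3\le2\delta k$ blocks.

A lump of $J$ that is not large has size at most $4\nu$ and is of one of two kinds.

- It has $x'<1/4$. Such lumps lie in the one block that is not internal. Every lump bought in that block adds to $x'$, so they total at most $1/4+4\nu$.
- It has $s<N\nu$. Within a block, each lump but the last is followed by marked price of at least half its size before the next lump. So such lumps total at most $2N\nu+4\nu\le3N\nu$ per block, and at most $6\delta N=0.06$ overall.

The large lumps in $J$ therefore total at least $1/6-0.06-(M+4)\nu\ge1/10$. By (8), $\Delta\ge M\nu/80>9\nu$, a contradiction.

*Case 3: $y_0\le2\tau$.* By (10), $\Delta<\nu$. Let $g_i=\ell_i-(1+\nu)y_i$. We always have $g_i\ge-\nu y_i\ge-2\nu\xi_i$. If $\xi_i\ge4\nu$, then $z_i\ge2\nu$ and so $g_i\ge0$.

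Call a lump *filling* if it raises $x$ to $1$. A filling lump $j$ is not large, so $u_{j-1}+o_j\ge1-4\nu$. By (9), $u_{j-1}o_j<4\nu$, so one of the two factors is below $9\nu$. Hence $u_j<13\nu$ or $u_{j-1}>1-13\nu$. The filling lumps in $W$ therefore total at most $26\nu$.

The cautious lumps total at most $\theta+\tau$ in each half-open interval of length $\delta T$. So they total at most $(\theta+\tau)/\delta$ in $W$.

Call a lump *closing* if its size is below $4\nu$ and it is neither filling nor cautious. By (R3), a closing lump $i$ satisfies

$$\xi_i\ge\frac{(\alpha+x')s}{1-s},\qquad s<8\nu.$$

For each block with a closing lump in $W$, form a *group* from the first such lump $i$ and all later lumps of that block in $W$. Let $s$ be its value at lump $i$. The $y$-values of the group sum to at most $s+2\tau$. Indeed, at most $s$ is marked inside the block, and by Lemma 2 at most $2\tau$ is marked between the block's end and the next lump.

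If the block is internal, then $x'\ge u_{i-1}$, so $z_i\ge s$. The group's $g$-values then sum to at least

$$s+\frac{s^2}2-(1+\nu)(s+2\tau)\ge-\frac{\nu^2}2-4\tau.$$

If the block is not internal, they sum to at least $-\nu(s+2\tau)\ge-9\nu^2$.

At most $k+1$ blocks meet $W$. Every lump outside the groups is filling, cautious, or of size at least $4\nu$. Adding the estimates gives

$$\sum_{i=1}^n g_i\ge-\frac\nu2-\frac{2\nu\theta}{\delta}-O(\nu^2)=-\frac\nu2-\frac{\lambda\nu}6-O(\nu^2),$$

with an absolute implied constant. Therefore

$$(1+\nu)Y_W=(1+\nu)y_0+\sum_i\ell_i-\sum_ig_i\le1+\nu-\frac{\lambda\nu}{12}+O(\nu^2).$$

Since $\lambda\ge K\nu$, the right side is at most $1+\nu$. This contradicts $Y_W>1$. ∎

We now finish the proof of Theorem 2. With correct predictions, equation (6) and Lemmas 1–3 give $A_f\le(1+\alpha)A^*$. Put $c=\varphi(e^{-L})$. Direct substitution shows that $\pi=b_c$ and $(1-\pi)(1+\alpha)=c$. Hence RND satisfies

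$$\mathbb E[A]\le(1-\pi)A_f+\pi P\le cA^*+b_cP,$$

so it is $c$-consistent by (1). By (5), for large $K$,

$$c=c_\infty-(1-\lambda/2)\kappa\nu+O(\nu^2)\le c_\infty-(1-\lambda)\kappa/k.$$

Taking $\lambda=K/k$ proves the upper bound in (a).

Now let the predictions be arbitrary. If the final balance is negative, the last lump was bought by (R1) or (R3), so $A_f\ge\theta$. Since $-B\le M\nu$, it follows in all cases that $-B\le(M\nu/\theta)A_f$. By (6) and Lemmas 1 and 3,

$$\Bigl(1-\frac{M\nu}{\theta}\Bigr)A_f\le(1+\alpha)\bigl(1+(2M+1)\nu\bigr)A^*.$$

Here $M\nu/\theta$ is at most $1/2$ and is $O(1/(\lambda k))$. The same mixture calculation shows that RND has robustness at most

$$c\Bigl(1+O\bigl(\tfrac1{\lambda k}\bigr)\Bigr)\le c_\infty+O\bigl(\tfrac1{\lambda k}\bigr).$$

This proves the upper bound in (b) and completes the proof of Theorem 2. ∎
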